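# The Effective Number of Classes in Parallel-Server Queues with Bilinear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study multi-class, parallel-server queues in which mean assignment rewards are bilinear in $d$-dimensional job and server features. This structure is known to make rewards easier to learn. We ask whether it also makes the queues easier to control.

We show that it does, and determine by how much. Suppose there are $I$ job classes and $J$ server classes, and that the expected queue length must stay below $q$. With $K=\min\{I,J,q\}$, the worst-case long-run reward loss is $\Theta(1/q)$ for $d=1$ and $\Theta(K^{1-2/d}/q)$ for every $d\ge3$, with absolute constants. For $d=2$ it lies between $1/q$ and $\log(eK)/q$, up to constants. Our algorithm prices job classes by the voltages that waiting jobs induce in an electrical network on the job features. It rests on a geometric theorem: every finite set in the unit ball carries a network with small effective resistances on which linear functions are nearly harmonic. We also show that weighted proportional fair allocation with marginal costs can lose a factor of order $I$ more than necessary, even for $d=1$.

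**Index Terms**—Scheduling, Queuing, Bilinear Rewards, Effective Resistance, Maximum Principle.

## I. Introduction

In this work, we study how the geometry of job features determines the amount of queuing needed for good assignments. A scheduler in a data center or a model-serving system can raise its reward by holding a job until a suitable server becomes free. It is natural to expect the required backlog to grow in proportion to the number of job classes.

Kim and Vojnović [1] considered this problem with mean rewards $r_{i,j}=u_i^\top\Theta v_j$, where the features $u_i,v_j\in\mathbb R^d$ are known and $\Theta$ is unknown. With $I$ job classes, capacity slack $\delta$ and a control parameter $V$, their algorithm has expected queue length $O(V+1/\delta)$ and regret
$$\tilde O\big(V+1/\delta+IT/V+d^2\sqrt T\big)$$
over $T$ slots. The bilinear structure enters only the last term, which is the cost of learning. The term $IT/V$ remains when $\Theta$ is known, and it would be the same for an arbitrary reward matrix.

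Classes with nearby features are close substitutes, so they may be able to share a backlog. This leads to our question: *for the purpose of queue control, how many classes does a $d$-dimensional bilinear system effectively have?* We show that $K$ classes count as
$$\kappa_d(K)=\begin{cases}1,&d=1,\\ \log(eK),&d=2,\\ K^{1-2/d},&d\ge3.\end{cases}$$
This is exact up to absolute constants, except possibly for the logarithm at $d=2$.

### A. Summary of Contributions

- We prove that any $I$ points in the unit ball carry a spring network with total unbalanced force at most one and effective resistances $O(\kappa_d(I))$ (Theorem III.1).
- We derive from this network a non-preemptive scheduling algorithm that needs neither $\Theta$ nor the arrival rates. It replaces the factor $I$ in the control term by $\kappa_d(I)$ (Theorems III.2 and III.4).
- We prove a lower bound for all policies. Together with the upper bounds, it determines the worst-case loss jointly in the dimension, the numbers of classes and the queue budget, for every $d\ne2$ (Theorems IV.1 and IV.2).
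- We show that the algorithm of [1] does incur the factor $I$, whatever weights it uses (Theorem IV.3).

### B. Related Work

The model of [1] builds on that of Hsu et al. [2], and both are analyzed by the drift-plus-penalty method [3]. We use this method too, along with placeholder backlog [3] and offsets that prevent underflow [4]. In those policies, and in mirror backpressure [5], the weight of a queue depends on its own length only. Weights that couple different queues have been studied for throughput and holding cost [6], [7]. Other work studies the tension between reward and backlog under a general position condition [8], or in a single queue [9]. We make no general position assumption.

The closest work on the role of dimension concerns dynamic matching. Kanoria [10] showed that with $q$ stored units, identical uniform distributions on both sides and distance costs, the optimal steady-state cost is $\Theta(q^{-1/d})$ for $d\ge2$. He later settled the case $d=1$ using a quadratic energy [11]. Chen, Kanoria, Kumar and Zhang [12] treat dot-product rewards and different distributions on the two sides, for a fixed pool that is not replenished.

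For arbitrary distributions, optimally matching a batch of $q$ samples loses $q^{-\min\{1/2,\,2/d\}}$ per match in the worst case, up to a logarithm [13], [14]. Our rate is polynomially smaller for $d\le3$. For $d\ge4$ it is smaller by the factor $(K/q)^{1-2/d}$. An electrostatic view of static quadratic matching, with critical dimension two, is due to Caracciolo et al. [15].

The network construction uses Minty's parametrization of monotone sets [16], which was applied to transport plans in [17]. Optimizing conductances by convex programming, and the dual embedding problems, appear in [18], [19]. Graph Laplacians that annihilate linear functions are studied in geometry processing [20]. We are not aware of an earlier bound of the form of Theorem III.1. Our treatment of learning follows [21].

### C. Organization of the Paper

Section II defines the model. Section III gives the algorithm and its guarantees. Section IV gives the lower bounds and the resulting worst-case loss, and Section V concludes. All proofs are in the Appendix.

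## II. Problem Formulation

### A. System Assumptions

We use the model of [1]. There are job classes $i=1,\dots,I$ and server classes $j=1,\dots,J$. Server class $j$ has $n_j\ge1$ servers, and $n=\sum_jn_j$. The system starts empty. At the start of each slot at most one job arrives, independently of the past, and it is of class $i$ with probability $\lambda_i$. We write $\lambda=\sum_i\lambda_i\in(0,1]$.

Each server then works on at most one job. A job worked on by one server completes at the end of the slot with probability $\mu$. A class-$j$ server that works on a class-$i$ job earns an observed reward with mean $r_{i,j}=u_i^\top\Theta v_j$ and independent $1$-sub-Gaussian noise. Let $\rho_i=\lambda_i/\mu$ and $\rho=\sum_i\rho_i$, and assume that $\delta=n-\rho>0$.

The algorithm of [1] may preempt jobs and may put several servers on one job. Ours does neither. Our lower bounds allow both, and assume only that a job worked on by $k$ servers completes with probability at most $k\mu$.

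### B. Regret and Worst-Case Loss

Let $y^*$ be a solution of the oracle problem
$$r^*=\max\Big\{\sum_{i,j}r_{i,j}y_{i,j}:\ y\ge0,\ \sum_jy_{i,j}=\rho_i\ \ \forall i,\ \sum_iy_{i,j}\le n_j\ \ \forall j\Big\}.$$
Let $Y_{i,j}(t)$ be the number of class-$j$ servers working on class-$i$ jobs in slot $t$. The *regret* of a non-anticipating policy, and its *loss* per unit of work, are
$$R(T)=r^*T-\mathbb E\sum_{t=1}^T\sum_{i,j}r_{i,j}Y_{i,j}(t),\qquad \ell=\limsup_{T\to\infty}\frac{R(T)}{\rho T}.$$
Let $Q_i(t)$ be the number of class-$i$ jobs present in slot $t$, including those in service, and let $Q(t)=\sum_iQ_i(t)$. A policy *meets the budget* $q$ if $\sup_t\mathbb E Q(t)\le q$.

**Definition II.1.** The *worst-case loss* $\ell_d^*(I,J,q)$ is the supremum over instances of the infimum of $\ell$ over policies that meet the budget $q$. The instances have dimension $d$, at most $I$ job classes, at most $J$ server classes, and $n+n/\delta\le q/2$. The policy may depend on the instance.

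The condition $n+n/\delta\le q/2$ leaves room for the jobs in service and for the congestion that occurs regardless of rewards.

### C. Additional Assumptions and Notation

We assume $\|u_i\|\le1$, $\|v_j\|\le1$ and $\|\Theta\|_{\rm op}\le1$, where vector norms are Euclidean. This covers the normalization $\|\Theta\|_F\le1$ of [1]. Under that stricter normalization, our lower bounds hold after division by $\sqrt d$.

We write $A_i(t)$ and $D_i(t)$ for the class-$i$ arrivals and departures in slot $t$, and $A(t)=\sum_iA_i(t)$. Thus $Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t+1)$. We set $z_{i,j}=\mathrm{vec}(u_iv_j^\top)$ and $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$. The letters $c$ and $C$ denote positive absolute constants.

## III. Algorithm and Theoretical Guarantees

### A. Algorithm

*1) The network.* Add a class $0$ with $u_0=0$, which represents idling. A *network* is a family of conductances $\sigma_{i,k}=\sigma_{k,i}\ge0$ on the pairs of distinct vertices of $\{0,\dots,I\}$. Its Laplacian $L$ and its *forces* $F_i\in\mathbb R^d$ are given by
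$$(Lf)_i=\sum_k\sigma_{i,k}(f_i-f_k),\qquad F_i=\sum_k\sigma_{i,k}(u_i-u_k).$$
If the edges are springs of stiffness $\sigma_{i,k}$, then $F_i$ is the force needed to hold vertex $i$ at $u_i$. It vanishes exactly when all linear functions of the features are harmonic at $i$.

For a connected network, let $\Gamma$ be the inverse of the matrix obtained from $L$ by deleting row and column $0$. Then $\Gamma_{i,i}$ is the effective resistance between $i$ and $0$. Put $\Gamma_{\max}=\max_i\Gamma_{i,i}$. Given $B\ge1$, the algorithm uses a network that solves the convex problem
$$\text{minimize }\ \Gamma_{\max}\quad\text{subject to}\quad\sum_{i=0}^I\|F_i\|\le B.\tag{1}$$
This problem involves only the job features and is solved once.

*2) Prices.* Let $b_i=\|F_i\|+1/I$ for $i\ge1$. Class $i$ starts with about $b_i$ fictitious *placeholders*. An *item* is a waiting job or an unused placeholder, and $X_i$ is the number of class-$i$ items. The prices are
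$$g=\Gamma(X-b),\qquad g_0=0.$$
They are the voltages obtained by injecting a current $X_i-b_i$ at each vertex $i\ge1$ and grounding vertex $0$.

*3) Reward indices.* Let $\Lambda(t)$ be the identity matrix plus the sum of $z_{i,j}z_{i,j}^\top$ over all rewards observed before slot $t$. Let $\hat\theta(t)$ be the corresponding ridge estimate of $\mathrm{vec}(\Theta)$. Set
$$\mathcal C(t)=\{\Theta':\|\Theta'\|_{\rm op}\le1,\ \|\mathrm{vec}(\Theta')-\hat\theta(t)\|_{\Lambda(t)}\le\beta\},$$
where $\beta=\sqrt{d^2\log(1+nT)+2\log(2nT)}+\sqrt d$. If this set is empty, replace it by $\{0\}$. If $\Theta$ is known, use $\mathcal C(t)=\{\Theta\}$ instead. The indices are
$$\tilde r_{i,j}(t)=\max_{\Theta'\in\mathcal C(t)}u_i^\top\Theta'v_j,\qquad 0\le i\le I.$$

*4) Assignment.* A server that worked in the previous slot is *ready* if its job completed. Any other server is ready with probability $\mu$, by an independent coin toss. The readiness indicators are therefore i.i.d. Bernoulli$(\mu)$.

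> **Algorithm 1: Scheduling with electrical prices**
>
> **Initialize:** Solve (1). Round each $b_i$ to an adjacent integer $X_i$, independently and with $\mathbb EX_i=b_i$, and create $X_i$ placeholders.
>
> **In each slot $t$:** Add the arriving job, if any, to $X$. Then, for each ready server in a fixed order:
>
> 1. Let $j$ be its class. Using the current prices, choose $i\in\{0,\dots,I\}$ to maximize $\tilde r_{i,j}(t)+g_i$.
> 2. If $i\ge1$, remove a class-$i$ item: the oldest waiting job if there is one, and a placeholder otherwise.
> 3. If a job was removed, serve it to completion. Otherwise stay idle until next ready.

Step 1 does not check whether the chosen class has an item. It always has one, by a discrete maximum principle (Lemma B.1). For this reason, the backlog that the algorithm needs is governed by the total force.

### B. Resistance, Regret, and Queue Length Bounds

*1) Resistance bound.* The following theorem bounds the value of (1). Its proof is in Appendix A.

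**Theorem III.1.** *For any $u_1,\dots,u_I$ in the unit ball of $\mathbb R^d$ and any $B>0$, there is a connected network with*
$$\sum_{i=0}^I\|F_i\|\le B\qquad\text{and}\qquad\Gamma_{\max}\le C\,\frac{\kappa_d(I)}{B}.$$

For comparison, the star with $\sigma_{i,0}=B/I$ prices each class by its own queue and has $\Gamma_{\max}=I/B$. For distinct points on a line, one can instead join neighbors at distance $h$ by a conductance $B/(2h)$. The forces then cancel at all but the two extreme points, and $\Gamma_{\max}\le2/B$. The theorem shows how much of this cancellation survives for arbitrary point sets in higher dimensions.

*2) Regret bound.* The next theorem is proved in Appendix B.

**Theorem III.2.** *For all $B\ge1$ and $T\ge1$, Algorithm 1 satisfies*
$$R(T)\le C\Big(\kappa_d(I)\frac{\rho T}{B}+\frac{B+n}{\mu}\Big)+Cd^2\log(2nT)\Big(\sqrt{\rho T}+\frac n\mu\Big).$$
*If $\Theta$ is known, the last term is absent and the algorithm does not depend on $T$.*

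Balancing the terms that involve $B$ gives the following.

**Corollary III.3.** *With $B=\lceil\sqrt{\kappa_d(I)\lambda T}\,\rceil$,*
$$R(T)=\tilde O\Big(\frac{\sqrt{\kappa_d(I)\lambda T}}{\mu}+d^2\sqrt{\rho T}+\frac{d^2n}{\mu}\Big).$$

Compared with [1], the term $\sqrt{IT}$ becomes $I^{1/2-1/d}\sqrt T$ for $d\ge3$, and its dependence on $I$ is at most logarithmic for $d\le2$. The bound also does not involve $\delta$ or the smallest arrival rate.

*3) Queue length bound.* The next theorem is proved in Appendix C.

**Theorem III.4.** *For all $B\ge1$, Algorithm 1 satisfies*
$$\sup_t\mathbb EQ(t)\le2(B+1)+n+n/\delta.$$

## IV. Lower Bounds and the Worst-Case Loss

### A. A Lower Bound for All Policies

The following bound applies even to policies that know every parameter. It is proved in Appendix D.

**Theorem IV.1.** *For all integers $d,K,m\ge1$, there is an instance in dimension $d$ with $K$ job classes, $K+1$ server classes, $\rho=Km$ and $n=2\rho$, on which every policy that meets a budget $q\ge K$ satisfies*
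$$R(T)\ge c\,K^{1-2/d}\,\frac{\rho T}{q}-\frac q\mu\qquad\text{for all }T\ge1.$$

### B. The Worst-Case Loss

We can now answer the question of Section I. The proof is in Appendix E.

**Theorem IV.2.** *Let $d,I\ge1$, $J\ge2$, $q\ge8$ and $K=\min\{I,J,q\}$. Then*
$$c\,\frac{\max\{1,K^{1-2/d}\}}{q}\ \le\ \ell_d^*(I,J,q)\ \le\ C\,\frac{\kappa_d(K)}{q}.$$
*In particular, $\ell_d^*(I,J,q)=\Theta(\kappa_d(K)/q)$ uniformly over all $d\ne2$.*

With no limit on the numbers of classes, the worst-case loss is $\Theta(q^{-2/d})$ for $d\ge3$. Since the constants are absolute, the theorem also shows when the structure stops helping. The effective number of classes is of order $K$ once $d$ is of order $\log K$, and not before.

The upper bound in terms of $I$ comes directly from Algorithm 1. The bounds in terms of $J$ and $q$ first merge job classes using $y^*$, so they require the parameters to be known.

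### C. Weighted Proportional Fair Allocation

When the rewards are known, the algorithm of [1] draws a random assignment whose mean $y(t)$ maximizes
$$\sum_{i,j}(r_{i,j}-\gamma)y_{i,j}+\frac1V\sum_iw_iQ_i(t)\log\Big(\sum_jy_{i,j}\Big)\tag{2}$$
over $y\ge0$ with $\sum_iy_{i,j}\le n_j$. The next theorem, proved in Appendix F, shows that no choice of $V$ and $w$ removes the factor $I$.

**Theorem IV.3.** *For every even $I$, there is an instance with $d=1$ and $I$ job classes on which the following holds for every $q\ge I^5$. If the rule (2) meets the budget $q$, with any $V>0$, any positive weights $w$ and any $\gamma\in(1,2]$, then its loss is at least $cI/q$. Algorithm 1, with $\Theta$ known, meets the same budget with loss at most $C/q$.*

## V. Conclusion

Bilinear structure reduces the cost of queue control as well as the cost of learning. In dimension $d\ge3$, a system with $K$ classes behaves in the worst case like an unstructured one with $K^{1-2/d}$ classes. In dimension one, the number of classes does not matter. We have not determined whether the logarithm is needed at $d=2$, and we have not given a learning version of the bounds in terms of $J$ and $q$.

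## Appendix

### A. Proof of Theorem III.1

*1) Proof outline.* We apply the minimax theorem twice, in the following form: for a bi-affine function on a product of two finite-dimensional convex sets, one of them compact, the infimum and supremum can be exchanged. The first application turns the resistances into an embedding of the vertices in $\mathbb R^I$. The second turns the force constraint into a monotone map on the features. Minty's change of variables then makes the embedding a Lipschitz map on a subset of $\mathbb R^d$, to which the following lemma applies.

**Lemma A.1.** *Let $x_0,\dots,x_I$ lie in the unit ball of $\mathbb R^d$. Let $\Phi=(\Phi_1,\dots,\Phi_I)$ be a $1$-Lipschitz map from these points to $\mathbb R^I$ with $\Phi(x_0)=0$. Then*
$$\sum_{i=1}^I\Phi_i(x_i)^2\le C\kappa_d(I).$$

*Proof.* Suppose first that $d\ne2$. We use chaining. Let $N_0=\{x_0\}$. For $s\ge1$, let $N_s$ be a maximal subset of the points with pairwise distances greater than $2^{1-s}$. Comparing volumes gives $|N_s|\le(1+2^s)^d\le2^{(s+1)d}$. Give each point of $N_s$ a parent in $N_{s-1}$ at distance at most $2^{2-s}$. For some $S$ the set $N_S$ contains every point, so each $x_i$ has a chain of ancestors $x_i=x_i^S,\dots,x_i^0=x_0$.

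Fix $s$ and group the indices $i\ge1$ according to $x_i^s$. Within a group, the numbers $\Phi_i(x_i^s)-\Phi_i(x_i^{s-1})$ are distinct coordinates of a single vector of norm at most $2^{2-s}$. There are at most $\min\{I,|N_s|\}$ groups. The triangle inequality in $\mathbb R^I$ therefore gives
$$\Big(\sum_i\Phi_i(x_i)^2\Big)^{1/2}\le\sum_{s\ge1}2^{2-s}\min\{\sqrt I,\,2^{(s+1)d/2}\}.$$
For $d=1$ the sum is at most $C$. For $d\ge3$ the terms grow by a factor of at least $\sqrt2$ while $2^{s+1}\le I^{1/d}$, and they halve in the remaining range. Each term is at most $8I^{1/2-1/d}$, so the sum is at most $CI^{1/2-1/d}$.

Now let $d=2$. By Kirszbraun's theorem, $\Phi$ extends to a $1$-Lipschitz map on $\mathbb R^2$. Its derivative has rank at most two and operator norm at most one, so $\sum_i\|\nabla\Phi_i\|^2\le2$ almost everywhere. By [22, Lemma 7.16], a Lipschitz function $f$ with mean $\bar f$ on the unit disc $\mathbb D$ satisfies
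$$|f(x)-\bar f|\le\frac2\pi\int_{\mathbb D}\frac{\|\nabla f(y)\|}{\|x-y\|}\,dy,\qquad x\in\mathbb D.$$
Take $f=\Phi_i$ and $x=x_i$, and split the integral at $\|x-y\|=I^{-1/2}$. Use $\|\nabla\Phi_i\|\le1$ on the inner part and the Cauchy–Schwarz inequality on the outer part. This gives
$$(\Phi_i(x_i)-\bar\Phi_i)^2\le\frac CI+C\log(eI)\int_{\mathbb D}\|\nabla\Phi_i\|^2.$$
Summing over $i$ and using $\|\bar\Phi\|\le2$ completes the proof. ∎

*2) Proof of the theorem.* By scaling the conductances, we may take $B=1$. We may also assume that $u_0,\dots,u_I$ are distinct. Indeed, a repeated point can be attached to its first copy by an edge of conductance one, which creates no force and adds one to its resistance.

For any $a_0,\dots,a_I\in\mathbb R^d$,
$$\sum_k\langle a_k,F_k\rangle=\sum_{k<l}\sigma_{k,l}\langle a_k-a_l,u_k-u_l\rangle.\tag{3}$$
Taking $a_k=u_k$ gives $\sum_{k<l}\sigma_{k,l}\|u_k-u_l\|^2\le\sum_k\|F_k\|$. Hence the convex set $\Sigma=\{\sigma\ge0:\sum_k\|F_k\|\le1\}$ is compact, and only the zero network has zero total force.

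Let $\mathcal E_\sigma(f)=\sum_{k<l}\sigma_{k,l}(f_k-f_l)^2$. Then
$$\Gamma_{\max}=\max_{i\ge1}\ \sup_{f:f_0=0}\big(2f_i-\mathcal E_\sigma(f)\big),$$
and the right side is infinite when the network is disconnected. Each expression in parentheses is affine in $\sigma$. By the minimax theorem, it suffices to show that every convex combination of these expressions is at most $C\kappa_d(I)$ at some $\sigma\in\Sigma$.

Since $\mathcal E_\sigma$ is convex, averaging the functions that belong to the same index $i$ can only increase the combination. We may therefore consider
$$\Psi(\sigma)=\sum_{i=1}^I\alpha_i\big(2f^i_i-\mathcal E_\sigma(f^i)\big),$$
where $\alpha$ is a probability vector and $f^i_0=0$. Define $P_k\in\mathbb R^I$ by $P_k(i)=\sqrt{\alpha_i}f^i_k$. Then $P_0=0$, and by Cauchy–Schwarz,
$$\Psi(\sigma)\le2\Big(\sum_iP_i(i)^2\Big)^{1/2}-\sum_{k<l}\sigma_{k,l}\|P_k-P_l\|^2.\tag{4}$$

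Let $M$ be the maximum of the last sum over $\Sigma$. By homogeneity and (3), every $\sigma\ge0$ satisfies
$$\sum_{k<l}\sigma_{k,l}\|P_k-P_l\|^2\le M\max_{\|a_0\|,\dots,\|a_I\|\le1}\ \sum_{k<l}\sigma_{k,l}\langle a_k-a_l,u_k-u_l\rangle.$$
Apply the minimax theorem again, with $\sigma$ ranging over the probability simplex. We obtain points $a_k$ in the unit ball such that
$$\|P_k-P_l\|^2\le M\langle a_k-a_l,u_k-u_l\rangle\qquad\text{for all }k,l.$$
Put $x_k=(u_k+a_k)/2$. Since $\langle a,u\rangle\le\|(a+u)/2\|^2$, the map $x_k\mapsto P_k$ is well defined and $\sqrt M$-Lipschitz. Lemma A.1 gives $\sum_iP_i(i)^2\le C\kappa_d(I)M$. At a network attaining $M$, inequality (4) yields
$$\Psi(\sigma)\le2\sqrt{C\kappa_d(I)M}-M\le C\kappa_d(I).\qquad∎$$

### B. Proof of Theorem III.2

*1) Proof outline.* We first show that the class chosen by a server always has an item. This lets us compare each choice with a random choice drawn from the oracle, even when some classes are empty. A drift argument then bounds the control cost in terms of $\Gamma_{\max}$. Finally, we bound the error of the indices.

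*2) Proof of the theorem.*

**Lemma B.1 (Maximum principle).** *If a server chooses $i\ge1$, then $X_i\ge1$. If it chooses $0$, then $\sum_kX_k\le B+1$.*

*Proof.* Let $\Theta'\in\mathcal C(t)$ attain $\tilde r_{i,j}(t)$ for the chosen $i$, and put $a=\Theta'v_j$, so that $\|a\|\le1$. We have $\langle u_k,a\rangle\le\tilde r_{k,j}(t)$ for all $k$, with equality at $k=i$. Hence $i$ also maximizes $f_k=\langle u_k,a\rangle+g_k$, and so
$$0\le(Lf)_i=\langle F_i,a\rangle+(Lg)_i\le\|F_i\|+(Lg)_i.$$
If $i\ge1$, then $(Lg)_i=X_i-b_i$, so the integer $X_i$ is at least $1/I$. If $i=0$, then $(Lg)_0=-\sum_k(X_k-b_k)$, so $\sum_kX_k\le\|F_0\|+\sum_kb_k\le B+1$. ∎

**Lemma B.2.** *Let $S(t)$ be the sum of the indices $\tilde r_{i,j}(t)$ over the choices made in slot $t$. Then*
$$\mathbb E\sum_{t=1}^T\Big(\mu\sum_{i,j}y^*_{i,j}\tilde r_{i,j}(t)-S(t)\Big)\le\Gamma_{\max}\big(3\lambda T+2(B+1)\big).$$

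*Proof.* Let $h=\frac12(X-b)^\top\Gamma(X-b)\ge0$. Adding or removing a class-$i$ item changes $h$ by $\pm g_i+\Gamma_{i,i}/2$. Since $\Gamma$ is positive definite, it changes each price by at most $\Gamma_{\max}$.

Fix a slot $t$. Condition on the history through the rewards of slot $t-1$, but not on the completions at the end of that slot. Let $g^-$ be the prices before the arrival, and let $N(t)$ be the number of items removed in slot $t$. The arrival raises $h$ by at most $\sum_i\lambda_ig_i^-+\lambda\Gamma_{\max}/2$ in expectation.

Consider a class-$j$ server, and let $g$ be the prices when its turn comes. Compare its choice with choosing $i\ge1$ with probability $y^*_{i,j}/n_j$, and $0$ otherwise. If the server is ready, the change in $h$ minus the chosen index is at most
$$\frac{\Gamma_{\max}}2\mathbf 1\{\text{it removes an item}\}-\sum_{i\ge1}\frac{y^*_{i,j}}{n_j}\big(\tilde r_{i,j}(t)+g_i\big).$$
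The server is ready with probability $\mu$, independently of $g$. Also, $g_i\ge g_i^--\Gamma_{\max}(A(t)+N(t))$.

Sum over the servers. The terms in $g^-$ cancel those of the arrival, because $\mu\sum_jy^*_{i,j}=\lambda_i$. Writing $h(t)$ for the value after slot $t$ and using $\lambda\le1$, we obtain
$$\mathbb E\Big[h(t)-h(t-1)+\mu\sum_{i,j}y^*_{i,j}\tilde r_{i,j}(t)-S(t)\Big]\le\tfrac32\Gamma_{\max}\big(\lambda+\mathbb EN(t)\big).$$
We have $\mathbb E\sum_{t\le T}N(t)\le\lambda T+B+1$. Independent rounding gives $\mathbb Eh(0)\le\frac12\sum_i\Gamma_{i,i}b_i\le\frac12\Gamma_{\max}(B+1)$. Summing over $t$ proves the lemma. ∎

A *service unit* is one server working for one slot. The expected number of service units up to slot $T$ is at most $\lambda T/\mu=\rho T$. Hence $R(T)\le2\rho T$, which by Theorem III.1 proves the theorem if $\Gamma_{\max}>1$. Assume from now on that $\Gamma_{\max}\le1$.

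Index by $k$ the jobs started by slot $T$. Let $t_k$ be the starting slot of job $k$, and let $z_k$, $r_k$ and $\tilde r_k$ be the feature vector, mean reward and index of its assignment at that time. Let $s_k$ be the number of service units it receives up to slot $T$. If $\omega_k\in[-2,2]$ is determined when job $k$ starts, then
$$\Big|\mathbb E\sum_k\omega_ks_k-\frac1\mu\mathbb E\sum_k\omega_k\Big|\le\frac{2n}\mu.\tag{5}$$
This holds because service times are geometric with mean $1/\mu$, and at most $n$ started jobs are unfinished after slot $T$.

Apply (5) with $\omega_k=r_k$, and then Lemma B.2. The placeholders contribute at most $B+1$ to $\mathbb E\sum_tS(t)$, so
$$R(T)\le3\Gamma_{\max}\rho T+\frac{3(B+1)+2n}{\mu}+G,\tag{6}$$
where
$$G=\mathbb E\Big[\sum_{t\le T}\sum_{i,j}y^*_{i,j}\big(r_{i,j}-\tilde r_{i,j}(t)\big)+\frac1\mu\sum_k(\tilde r_k-r_k)\Big].$$
If $\Theta$ is known, then $G=0$ and Theorem III.1 completes the proof.

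Otherwise, let $\theta=\mathrm{vec}(\Theta)$. By [21, Theorem 2], with probability at least $1-\eta$, for all $t$,
$$\|\hat\theta(t)-\theta\|_{\Lambda(t)}\le\sqrt{\log\det\Lambda(t)+2\log(1/\eta)}+\|\theta\|.$$
Take $\eta=1/(2nT)$. The failure event contributes at most $2/\mu$ to $G$. On its complement, $\Theta\in\mathcal C(t)$ for all $t\le T$, because $\|\theta\|\le\sqrt d$ and $\det\Lambda(t)\le(1+nT)^{d^2}$. The first sum in $G$ is then nonpositive, and
$$\tilde r_k-r_k\le\omega_k:=\min\{2,\,2\beta\|z_k\|_{\Lambda(t_k)^{-1}}\}.$$
By (5), $G\le\mathbb E\sum_k\omega_ks_k+(2n+2)/\mu$.

Call slot $t$ *doubling* if $\lfloor\log_2\det\Lambda(t+1)\rfloor>\lfloor\log_2\det\Lambda(t)\rfloor$. There are at most $M=d^2\log_2(1+nT)$ such slots up to $T$. Whether a slot is doubling is determined before its completions. The jobs in service during doubling slots therefore receive, from those slots onward, at most $Mn/\mu$ service units in expectation.

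Consider any other service unit, given to job $k$ in slot $t$. Then $\det\Lambda(t+1)\le2\det\Lambda(t_k)$. Since $\Lambda(t+1)\succeq\Lambda(t_k)$, this implies $\Lambda(t+1)\preceq2\Lambda(t_k)$, and so $\omega_k^2\le8\beta^2\|z_k\|^2_{\Lambda(t+1)^{-1}}$. Summed over all service units of slot $t$, these squared norms equal
$$\mathrm{tr}\big(\Lambda(t+1)^{-1}(\Lambda(t+1)-\Lambda(t))\big)\le\log\frac{\det\Lambda(t+1)}{\det\Lambda(t)}.$$
Their total over $t\le T$ is thus at most $M$. By Cauchy–Schwarz,
$$\mathbb E\sum_k\omega_ks_k\le2Mn/\mu+\beta\sqrt{8M\rho T}.$$
Substituting in (6) and using Theorem III.1 proves the theorem. ∎

### C. Proof of Theorem III.4

Let $W(t)$ be the number of items after the choices of slot $t$, and let $U(t)\sim\mathrm{Binom}(n,\mu)$ be the number of ready servers. Either every ready server removes an item, or some server chooses $0$. By Lemma B.1,
$$W(t)\le\max\{W(t-1)+A(t)-U(t),\,B+1\}.$$
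Let $Z(0)=0$ and $Z(t)=(Z(t-1)+A(t)-U(t))^+$. By induction, $W(t)\le\max\{W(0),B+1\}+Z(t)$.

Kingman's bound [23] states that such a recursion, with i.i.d. increments $\xi$ of negative mean, satisfies $\mathbb EZ(t)\le\mathrm{Var}(\xi)/(2|\mathbb E\xi|)$. Here this gives
$$\mathbb EZ(t)\le\frac{\lambda+n\mu}{2\mu\delta}\le\frac n\delta.$$
The theorem follows from $\mathbb EW(0)\le B+1$ and $Q(t)\le W(t)+n$. ∎

### D. Proof of Theorem IV.1

*1) The instance.* Choose $x_1,\dots,x_K\in\mathbb R^d$ with $\|x_i\|\le1/8$ and pairwise distances at least $K^{-1/d}/8$. A maximal set with these properties has at least $K$ points, by comparing volumes. Let $e$ be a unit vector, let $\Theta$ be the identity, and set
$$u_i=e/2+x_i,\qquad v_j=-e/2+x_j\ \ (j\le K),\qquad v_{K+1}=-e.$$
Take $n_j=m$ for $j\le K$, $n_{K+1}=Km$, $\mu=1/n$ and $\lambda_i=1/(2K)$. Then $\rho_i=m$, and all mean rewards lie in $[-1,0)$. Define $\Delta=K^{-2/d}/128$ and
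$$\phi_i=-\tfrac38-\tfrac12\langle e,x_i\rangle+\tfrac12\|x_i\|^2\in[-\tfrac12,-\tfrac14],\qquad\psi_j=\tfrac18+\tfrac12\langle e,x_j\rangle+\tfrac12\|x_j\|^2\ge\tfrac1{16}.$$
Direct calculation gives
$$r_{i,j}=\phi_i+\psi_j-\tfrac12\|x_i-x_j\|^2\ \ (j\le K),\qquad r_{i,K+1}=\phi_i-\psi_i.\tag{7}$$
The diagonal allocation is feasible, so $r^*\ge m\sum_i(\phi_i+\psi_i)$.

*2) Any drift in a queue costs reward.* Fix a slot and condition on the history through its assignments. Let $Y_i=\sum_jY_{i,j}$, and let $\bar D_i\le\mu Y_i\le1$ be the conditional mean of $D_i$. Define
$$\epsilon_i=(m-Y_{i,i})+(Y_i-Y_{i,i})+(Y_i-\bar D_i/\mu).$$
All three terms are nonnegative, and therefore
$$|Y_i-m|\le\epsilon_i,\qquad|\lambda_i-\bar D_i|\le\mu\epsilon_i.\tag{8}$$
By (7),
$$r^*-\sum_{i,j}r_{i,j}Y_{i,j}\ge\sum_i\phi_i(m-Y_i)+\Delta\Big[\sum_{j\le K}\Big(m-\sum_iY_{i,j}\Big)+\sum_i(Y_i-Y_{i,i})\Big].$$
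The bracket is at least $\sum_i(m-Y_{i,i})$, and it is also at least $\sum_i(Y_i-Y_{i,i})$. Since $-\phi_i\ge\Delta$, we have $\phi_i(m-Y_i)\ge\phi_i(\lambda_i-\bar D_i)/\mu+\Delta(Y_i-\bar D_i/\mu)$. Hence
$$r^*-\sum_{i,j}r_{i,j}Y_{i,j}\ge\frac1\mu\sum_i\phi_i(\lambda_i-\bar D_i)+\frac\Delta2\sum_i\epsilon_i.$$
Now $\sum_{t\le T}\mathbb E[\lambda_i-\bar D_i(t)]=\mathbb E[Q_i(T+1)-Q_i(1)]$. A policy that meets the budget $q$ therefore has
$$R(T)\ge\frac\Delta2\sum_{t=1}^T\sum_i\mathbb E\epsilon_i(t)-\frac q{2\mu}.\tag{9}$$

*3) Short queues require drift.* Let $H=2q/K+1\le3q/K$ and $f(x)=((H-x)^+)^2/(2H)$. The function $f$ is convex and nonincreasing, and $|f'|\le1$ on $[0,\infty)$.

Put $\xi=A_i(t+1)-\bar D_i$. Then $\xi\le1$, and its conditional second moment is at least $\lambda_i(1-\lambda_i)\ge1/(4K)$. The next arrival is independent of the departures, so by Jensen's inequality the conditional mean of $f(Q_i(t+1))$ is at least that of $f(Q_i(t)+\xi)$. Moreover, $f$ is quadratic on $(-\infty,H]$. With (8), this gives
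$$\mathbb E[f(Q_i(t+1))-f(Q_i(t))]\ge-\mu\,\mathbb E\epsilon_i(t)+\frac{\mathbb P(Q_i(t)\le2q/K)}{8KH}.$$
Summed over $t\le T$, the left side is at most $f(0)-\mathbb Ef(Q_i(1))\le\lambda_i$. By Markov's inequality, $\sum_i\mathbb P(Q_i(t)\le2q/K)\ge K/2$. Hence
$$\mu\sum_{t=1}^T\sum_i\mathbb E\epsilon_i(t)\ge\frac{KT}{48q}-\frac12.$$
Substituting in (9) and using $1/\mu=2\rho$ proves the theorem with $c=1/6144$. ∎

### E. Proof of Theorem IV.2

*1) Upper bound.* Run Algorithm 1 with $\Theta$ known and $B=q/4-1\ge q/8$. By Theorem III.4 it meets the budget. By Theorem III.2 its loss is at most $C\kappa_d(I)/q$.

An admissible instance has at most $\min\{J,n\}\le\min\{J,q\}$ server classes. It therefore suffices to reduce the number of job classes to the number of server classes. Give each arriving class-$i$ job an independent label, equal to $j$ with probability $y^*_{i,j}/\rho_i$. Label $j$ has load and mean feature
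$$\rho_j'=\sum_iy^*_{i,j},\qquad u_j'=\frac1{\rho_j'}\sum_iy^*_{i,j}u_i,$$
and we discard labels with $\rho'_j=0$. Run Algorithm 1 as above, with the labels as job classes and the vectors $u'_j$ as their features.

The schedule depends on the jobs only through their arrival times, labels and service times. Given these, a job with label $j$ has mean feature $u_j'$. Since rewards are linear in the job feature, the expected reward equals that in the instance with data $(\rho'_j,u'_j)$. The oracle value of that instance is at least $r^*$, because sending label $j$ to server class $j$ is feasible and earns $r^*$. The loss is therefore at most $C\kappa_d(\min\{J,q\})/q$.

*2) Lower bound.* For $d\le2$, let $K'=1$. For $d\ge3$, let $K'=\min\{I,J-1,\lfloor q/4\rfloor-1\}\ge K/12$. The instance of Theorem IV.1 with $K'$ job classes and $m=1$ has $n+n/\delta=2K'+2\le q/2$, so it is admissible. Divide the bound of that theorem by $\rho T$ and let $T\to\infty$. ∎

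### F. Proof of Theorem IV.3

Use the instance of Appendix D with $d=1$, $K=I$, $m=1$ and $x_i=i/(8I)$. Then $\lambda_i=\mu$, and neighboring classes satisfy $\frac12|x_i-x_{i+1}|^2=\Delta=1/(128I^2)$. Since $2I+2\le q/2$, the claim about Algorithm 1 follows as in Appendix E. For the rule (2), we show that low loss confines a weighted difference of neighboring queues to a short interval, which in turn requires drift.

Suppose that (2) meets the budget $q$. We now condition on the history before the random assignment. Define $\epsilon_i$ as before, with $y_{i,j}$ in place of $Y_{i,j}$ and $y_i=\sum_jy_{i,j}$ in place of $Y_i$. Inequalities (8) and (9) remain valid. Write $\mathrm{av}(\cdot)$ for the limiting time average of an expectation, along a sequence of horizons on which the finitely many bounded averages below converge. By (9),
$$\ell\ge\frac\Delta2\bar\epsilon,\qquad\text{where }\ \bar\epsilon=\frac1I\sum_i\mathrm{av}(\epsilon_i).$$
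If $\bar\epsilon>\Delta/64$, then $\ell\ge cI^{-4}\ge cI/q$. Assume therefore that $\bar\epsilon\le\Delta/64$.

*1) Optimality conditions.* Put $V_i=V/w_i$, and let $p_j\ge0$ be the multipliers of the capacity constraints in (2). If $Q_i=0$, then $y_i=0$. Otherwise $y_i>0$ and
$$\pi_i:=\frac{Q_i}{V_iy_i}\le\gamma-r_{i,j}+p_j\quad\text{for all }j,\text{ with equality if }y_{i,j}>0.\tag{10}$$
In particular $\pi_i\ge1$, so $Q_i\ge V_iy_i$. Bounded expected queues imply $\mathrm{av}(y_i)\ge\mathrm{av}(\bar D_i)/\mu=1$. It follows that $\sum_iV_i\le q$.

If server class $I+1$ is not saturated, then $p_{I+1}=0$ and (10) gives $\pi_i\le3$. If it is saturated, then $\sum_i\epsilon_i\ge I$. Saturation therefore has frequency at most $\bar\epsilon$.

*2) Pairs of neighbors.* Partition the job classes into $I/2$ pairs of neighbors $\{i,k\}$, named so that $V_i\le V_k$. At most $I/8$ pairs have $\mathrm{av}(\epsilon_i+\epsilon_k)>\Delta/8$, and at most $I/8$ have $V_i>4q/I$. Fix one of the remaining pairs, of which there are at least $I/4$.

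Call a slot *good* if $\epsilon_i+\epsilon_k\le\Delta$ and server class $I+1$ is not saturated. Good slots have frequency at least $1-1/8-\bar\epsilon\ge3/4$. In a good slot $y_{i,i},y_{k,k}>0$, so (7) and (10) give $|\pi_i-\pi_k+\phi_i-\phi_k|\le\Delta$. Define
$$Z=Q_i-(V_i/V_k)Q_k+V_i(\phi_i-\phi_k).$$
In a good slot, (8) and $\pi_i,\pi_k\le3$ give
$$|Z|=V_i\,|y_i\pi_i-y_k\pi_k+\phi_i-\phi_k|\le4V_i\Delta\le16q\Delta/I.$$

*3) Drift.* Let $H=16q\Delta/I+2$. Let $f$ be the convex $1$-Lipschitz function that equals $x^2/(2H)$ on $[-H,H]$ and is linear on either side. With departures replaced by their conditional means, the increment of $Z$ is
$$\xi=(A_i-\bar D_i)-(V_i/V_k)(A_k-\bar D_k).$$
We have $|\xi|\le2$, and by (8) its conditional mean is at most $\mu(\epsilon_i+\epsilon_k)$ in absolute value. Since $A_i$ and $A_k$ are negatively correlated, its conditional variance is at least $\mathrm{Var}(A_i)\ge\mu/2$. Jensen's inequality gives, as in Appendix D,
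$$\mathbb E[f(Z(t+1))-f(Z(t))]\ge-\mu\,\mathbb E[\epsilon_i+\epsilon_k]+\frac\mu{4H}\,\mathbb P(\text{slot }t\text{ is good}).$$
The sequence $\mathbb Ef(Z(t))$ is bounded, so averaging yields $\mathrm{av}(\epsilon_i+\epsilon_k)\ge3/(16H)$. Summing over the retained pairs gives $\bar\epsilon\ge3/(64H)$. Finally, $q\ge I^5$ implies $H\le Cq\Delta/I$. Hence $\ell\ge\Delta\bar\epsilon/2\ge cI/q$. ∎
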